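# A SHORT PROOF OF THE RISK BOUND FOR THE ITERATIVELY REGULARIZED GAUSS–NEWTON METHOD UNDER NOISE BOUNDS ALONG THE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Bauer, Hohage, and Munk states that the iteratively regularized Gauss–Newton method with random noise, stopped a priori, attains the mean square error bound of the linearized problem up to a constant. It assumes a Lipschitz continuous derivative, a small Hölder source condition of order $\mu>1/2$, and an exponential inequality for the propagated noise. We give a short, self-contained proof, which integrates one pathwise inequality. It needs only moments of order $4\mu/(2\mu-1)$ and no smallness of the noise levels. Under the exponential inequality we also recover the oracle inequality for Lepskiĭ's stopping rule. As in the original proof, the noise bounds are used at the random iterates. They were originally stated only at deterministic points, and we show that both theorems are false under that literal reading. We verify the bounds at the iterates for Gaussian noise when the derivatives factor through a fixed Hilbert–Schmidt operator.

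**Key words.** regularized Newton methods, statistical inverse problems, moment bounds, balancing principle, oracle inequalities

**AMS subject classifications.** 65J15, 65J20, 65J22, 62G99

## 1. Introduction.

Let $\mathcal X,\mathcal Y$ be real separable Hilbert spaces, and let $F:D(F)\subset\mathcal X\to\mathcal Y$ be Fréchet differentiable. We want to estimate $a^\dagger\in D(F)$ from the observation

$$u^{\rm obs}=F(a^\dagger)+\delta\eta+\sigma\xi. \tag{1.1}$$

Here $\delta,\sigma\ge0$ are noise levels, $\eta\in\mathcal Y$ is deterministic with $\|\eta\|\le1$, and $\xi$ is a centered Hilbert space process in $\mathcal Y$ with $\|\mathbf{Cov}_\xi\|\le1$. Throughout, $D(F)$ contains the closed ball $B:=B_{2R}(a_0)$ around an initial guess $a_0$, and for some $L>0$

$$\|F'[a]-F'[\tilde a]\|\le L\|a-\tilde a\|,\qquad a,\tilde a\in D(F). \tag{1.2}$$

Fix $m\in\mathbb N=\{1,2,\dots\}$. Tikhonov regularization iterated $m$ times is described by

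$$r_\alpha(\lambda):=\Big(\frac{\alpha}{\alpha+\lambda}\Big)^m,\qquad g_\alpha(\lambda):=\frac{1-r_\alpha(\lambda)}{\lambda},\qquad G_\alpha[a]:=g_\alpha(F'[a]^*F'[a])F'[a]^*.$$

With $\alpha_k:=\alpha_0q^k$, $\alpha_0>0$, and $0<q<1$, the iteratively regularized Gauss–Newton method starts at $\hat a_0:=a_0$ and computes

$$\hat a_k:=a_0+G_{\alpha_k}[\hat a_{k-1}]\Big(u^{\rm obs}-F(\hat a_{k-1})+F'[\hat a_{k-1}](\hat a_{k-1}-a_0)\Big). \tag{1.3}$$

Step $k$ is executed only if $\hat a_0,\dots,\hat a_{k-1}\in B$. As in [4], it is understood that the iterates are well-defined random elements of $\mathcal X$.

The method goes back to Bakushinskiĭ [1]; for the deterministic theory see [2, 3, 8, 9]. The model (1.1) was treated by Bauer, Hohage, and Munk [4]. Their main result [4, Theorem 3.2] bounds the root mean square error at an a priori stopping index by a multiple of the error bound for the linearized problem. The order optimality of the latter is discussed in [5]. A second result [4, Theorem 4.4] covers a data-driven index at the cost of a logarithm. Dunker [6] developed a similar analysis for estimated operators, again from an exponential inequality, and Hohage and Werner [7] studied general data misfit functionals under other nonlinearity conditions.

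The only proof of [4, Theorem 3.2] known to us is the original one. It splits the probability space into about $\ln\sigma^{-1}$ nested events, with thresholds depending on both the event and the Newton step. Two further lemmas [4, Lemmas 3.3 and 3.4] show that the stopping index grows at least logarithmically and that, for small noise, it is admissible on each of these events.

Our proof needs neither the nested events nor any asymptotics of the stopping index. We add up the propagated noise of all steps into a single random variable and bound the error by a linear term plus a power of this variable. Minkowski's inequality and a comparison of the optimal index with its predecessor then finish the proof.

The deterministic ingredients are known, and we prove them in full. The error decomposition is from [1], the resolvent computation is the one used for $m=1$ by Jin [8], and Lemma 2.2 is a version of [4, Lemma 2.2] with a constant noise bound. A pathwise estimate by the largest propagated noise term also appears in [12, Lemma 2.3] for iterated Lavrentiev regularization. Our simplification lies in the moment argument of section 3.

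One hypothesis of [4] needs care. Its exponential inequality is stated for each fixed $a\in D(F)$ but applied at the iterates, which depend on $\xi$. We state it in the form in which it is applied, and in that form we obtain both theorems in full. This reading cannot be avoided, since both theorems fail if the noise bounds are assumed only at fixed points.

Section 2 contains the assumptions and the pathwise estimate, and section 3 completes the proof of the main theorem. Section 4 treats the balancing principle. The remaining two parts concern only the noise hypothesis: section 5 gives the counterexample, and the appendix verifies the hypothesis for a class of problems with Gaussian noise.

## 2. Error decomposition.

Put $T:=F'[a^\dagger]$ and $E_k:=\hat a_k-a^\dagger$. If step $k$ is executed and $S:=F'[\hat a_{k-1}]$, then inserting (1.1) into (1.3) gives $E_k=E_k^{\rm app}+E_k^{\rm noi}+E_k^{\rm nl}$ with

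$$\begin{aligned}
E_k^{\rm app}&:=r_{\alpha_k}(T^*T)E_0,\\
E_k^{\rm noi}&:=G_{\alpha_k}[\hat a_{k-1}](\delta\eta+\sigma\xi),\\
E_k^{\rm nl}&:=G_{\alpha_k}[\hat a_{k-1}]\big(F(a^\dagger)-F(\hat a_{k-1})+SE_{k-1}\big)+\big(r_{\alpha_k}(S^*S)-r_{\alpha_k}(T^*T)\big)E_0.
\end{aligned}$$

The first term is deterministic and is defined for every $k\in\mathbb N$. If step $k$ is not executed, we set $E_k^{\rm noi}:=0$.

Operator norms will be bounded by the spectral theorem and the inequalities

$$\lambda^\nu\Big(\frac{\alpha}{\alpha+\lambda}\Big)^j\le\alpha^\nu\quad(0\le\nu\le j),\qquad \sqrt\lambda\,g_\alpha(\lambda)\le\frac{C_g}{\sqrt\alpha}, \tag{2.1}$$

where $\lambda\ge0$ and $\alpha>0$. Any valid constant $C_g$ may be used. One choice is $\sqrt m$, because $\lambda g_\alpha(\lambda)\le1$ and, by Bernoulli's inequality, $g_\alpha(\lambda)\le m/(\alpha+\lambda)$.

**Approximation error.** We assume the source condition

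$$a_0-a^\dagger=T^*w,\qquad \|w\|\le\rho. \tag{2.2}$$

Let $b_0:=\|E_0\|$ and $b_k:=\|E_k^{\rm app}\|$ for $k\in\mathbb N$. There is a constant $\gamma\ge1$ such that

$$b_k\le\rho\sqrt{\alpha_k},\qquad b_k\le b_{k-1}\le\gamma b_k,\qquad k\in\mathbb N. \tag{2.3}$$

The first inequality follows from (2.1). The others hold with $\gamma=\max\{q^{-m},(1+\|T\|^2/\alpha_1)^m\}$, since $r_{q\alpha}\le r_\alpha\le q^{-m}r_{q\alpha}$ and $(1+\|T\|^2/\alpha_1)^{-m}\le r_{\alpha_1}\le1$ on $[0,\|T\|^2]$.

We choose a constant $C_{\rm stop}$ from the same range as in [4], and we make the requirement that $\rho$ be sufficiently small explicit:

$$0<C_{\rm stop}\le\min\Big\{\frac1{8LC_g},\frac{R}{4\sqrt{\alpha_0}}\Big\},\qquad \rho\le\min\Big\{\frac{C_{\rm stop}}{\gamma^2},\frac1{8mL\gamma}\Big\}. \tag{2.4}$$

In particular $\|a_0-a^\dagger\|\le\gamma\rho\sqrt{\alpha_1}\le R$. Hence $B_R(a^\dagger)\subset B$, and every point of $B$ is within distance $3R$ of $a^\dagger$.

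**Propagated data noise error.** The amplification of the random noise is measured by a function $\varphi_{\rm noi}:(0,\alpha_0]\to(0,\infty)$ with

$$\varphi_{\rm noi}(\alpha_{k+1})\ge\underline\gamma_{\rm noi}\,\varphi_{\rm noi}(\alpha_k),\qquad k\in\mathbb N, \tag{2.5}$$

for some $\underline\gamma_{\rm noi}>1$. Let $V(a,\alpha):=\|G_\alpha[a]\xi\|^2$. Define

$$Z_k:=\frac{V(\hat a_{k-1},\alpha_k)^{1/2}}{\varphi_{\rm noi}(\alpha_k)}$$

if step $k$ is executed, and $Z_k:=0$ otherwise. By (2.1),

$$\|E_k^{\rm noi}\|\le\delta\frac{C_g}{\sqrt{\alpha_k}}+\sigma\varphi_{\rm noi}(\alpha_k)Z_k. \tag{2.6}$$

The *exponential inequality along the iterates* is the condition

$$\mathbb P\{Z_k^2>\tau\}\le c_1e^{-c_2\tau},\qquad \tau\ge1,\ k\in\mathbb N, \tag{2.7}$$

with $c_1,c_2>0$ independent of $\delta$ and $\sigma$. Since $\mathbf E[Z_k^{2p}]=\int_0^\infty p\tau^{p-1}\mathbb P\{Z_k^2>\tau\}\,d\tau$, it bounds each moment of $Z_k$ uniformly in $k$, $\delta$, and $\sigma$.

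*Remark 2.1.* Conditions (2.8a) and (2.8c) of [4] read

$$\mathbf E[V(a,\alpha)]\le\varphi_{\rm noi}(\alpha)^2,\qquad \mathbb P\{V(a,\alpha)\ge\tau\mathbf E[V(a,\alpha)]\}\le c_1e^{-c_2\tau} \tag{2.8}$$

for $a\in D(F)$, $\alpha\in(0,\alpha_0]$, and $\tau\ge1$. Taken at the random point $a=\hat a_{k-1}$, they give (2.7). This is how they enter the proofs of [4, Theorems 3.2 and 4.4], where each summand of the union bounds is an instance of (2.7). Section 5 shows that (2.8) for deterministic $a$ alone is not enough.

**Nonlinearity error.** Let $P_S:=\alpha(\alpha+S^*S)^{-1}$, and define $P_T$ likewise. The identity $P_S-P_T=\alpha^{-1}P_S(T^*T-S^*S)P_T$ and a telescoping sum give

$$(P_S^m-P_T^m)T^*=\frac1\alpha\sum_{j=1}^mP_S^{m+1-j}\big[S^*(T-S)+(T-S)^*T\big]P_T^jT^*.$$

For $j\ge1$ we have $\|P_S^j\|\le1$, and (2.1) yields $\|P_S^jS^*\|\le\sqrt\alpha$, $\|P_T^jT^*\|\le\sqrt\alpha$, and $\|TP_T^jT^*\|\le\alpha$. This proves the known estimate (cf. [2, 9])

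$$\big\|\big(r_\alpha(S^*S)-r_\alpha(T^*T)\big)T^*\big\|\le2m\|S-T\|.$$

Since $B$ is convex, (1.2) bounds the Taylor remainder in $E_k^{\rm nl}$ by $\frac L2\|E_{k-1}\|^2$. Using also (2.2) and $\|S-T\|\le L\|E_{k-1}\|$, we get

$$\|E_k^{\rm nl}\|\le\frac{LC_g}{2\sqrt{\alpha_k}}\|E_{k-1}\|^2+2mL\rho\|E_{k-1}\|. \tag{2.9}$$

The following lemma concerns a single realization of the noise, so the number $N$ may depend on that realization.

**Lemma 2.2.** *Assume (1.1)–(1.3), (2.2), and (2.4). If $n\in\mathbb N$ and*

$$\max_{1\le k\le n}\|E_k^{\rm noi}\|\le N\le C_{\rm stop}\sqrt{\alpha_n},$$

*then $\hat a_k\in B$ and $\|E_k\|\le2(b_k+N)$ for $k=0,\dots,n$.*

*Proof.* The case $k=0$ is trivial. Let $1\le k\le n$, and suppose the claim holds up to $k-1$. Then step $k$ is executed, and $\|E_{k-1}\|\le2(\gamma b_k+N)$. Both $\gamma^2b_k$ and $N$ are at most $C_{\rm stop}\sqrt{\alpha_k}$, so

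$$\|E_{k-1}\|^2\le8(\gamma^2b_k^2+N^2)\le8C_{\rm stop}\sqrt{\alpha_k}\,(b_k+N).$$

Now (2.9) and (2.4) give

$$\|E_k^{\rm nl}\|\le(4LC_gC_{\rm stop}+4mL\gamma\rho)(b_k+N)\le b_k+N.$$

Thus $\|E_k\|\le2(b_k+N)\le4C_{\rm stop}\sqrt{\alpha_0}\le R$, which also shows that $\hat a_k\in B$. □

## 3. Convergence for known smoothness.

We now add the Hölder source condition

$$a_0-a^\dagger=(T^*T)^\mu\tilde w,\qquad\|\tilde w\|\le\tilde\rho,\qquad \tfrac12<\mu\le m. \tag{3.1}$$

By (2.1) it gives $b_k\le\tilde\rho\alpha_k^\mu$ for $k\in\mathbb N$. It also implies (2.2) with $\rho=\|T\|^{2\mu-1}\tilde\rho$, so the smallness of $\rho$ follows from that of $\tilde\rho$. For a real random variable $X$ we write $\|X\|_{L^r}:=(\mathbf E|X|^r)^{1/r}$.

**Theorem 3.1** (a priori stopping). *Assume (1.1)–(1.3), (2.2), (2.4), (2.5), and (3.1). Put $p:=2\mu/(2\mu-1)$, and suppose that $\|Z_k\|_{L^{2p}}\le M$ with $M$ independent of $k,\delta,\sigma$, as is the case under (2.7). For $(\delta,\sigma)\ne(0,0)$ let $K\in\mathbb N$ attain the minimum in (3.2). Set $K_*:=K$ if $\hat a_1,\dots,\hat a_K\in B$, and $K_*:=0$ otherwise. Then*

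$$\Big(\mathbf E\big[\|\hat a_{K_*}-a^\dagger\|^2\big]\Big)^{1/2}\le C\min_{k\in\mathbb N}\Big(\|E_k^{\rm app}\|+\delta\frac{C_g}{\sqrt{\alpha_k}}+\sigma\varphi_{\rm noi}(\alpha_k)\Big) \tag{3.2}$$

*with a constant $C$ independent of $\delta$ and $\sigma$.*

*Proof.* Put $s_k:=\delta C_g/\sqrt{\alpha_k}+\sigma\varphi_{\rm noi}(\alpha_k)$. By (2.5) we have $0<s_k\le\theta s_{k+1}$ with $\theta:=\max\{\sqrt q,1/\underline\gamma_{\rm noi}\}<1$. In particular the minimum $\Psi:=b_K+s_K$ exists. Define

$$N:=\sum_{k=1}^K\|E_k^{\rm noi}\|.$$

By (2.6) and Minkowski's inequality,

$$\|N\|_{L^{2p}}\le(1+M)\sum_{k=1}^Ks_k\le C_1\Psi,\qquad C_1:=\frac{1+M}{1-\theta}.$$

If $N\le C_{\rm stop}\sqrt{\alpha_K}$, then Lemma 2.2 shows that $K_*=K$ and that the error is at most $2(b_K+N)$. Otherwise it is still at most $3R$, because $\hat a_{K_*}\in B$. Hence, for every realization and every $t>0$,

$$\|\hat a_{K_*}-a^\dagger\|\le2(b_K+N)+3R\Big(\frac{N}{C_{\rm stop}\sqrt{\alpha_K}}\Big)^t.$$

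Taking $L^2$ norms, we obtain for $1\le t\le p$

$$\Big(\mathbf E\big[\|\hat a_{K_*}-a^\dagger\|^2\big]\Big)^{1/2}\le2(1+C_1)\Psi+3R\Big(\frac{C_1}{C_{\rm stop}}\Big)^t\Big(\frac{\Psi}{\sqrt{\alpha_K}}\Big)^t. \tag{3.3}$$

If $K=1$, the choice $t=1$ gives (3.2). If $K\ge2$, minimality gives $\Psi\le b_{K-1}+s_{K-1}\le\tilde\rho(\alpha_K/q)^\mu+\theta\Psi$. Thus $\Psi\le C_2\alpha_K^\mu$ with $C_2:=\tilde\rho q^{-\mu}/(1-\theta)$. Since $p/2=\mu(p-1)$,

$$\Big(\frac{\Psi}{\sqrt{\alpha_K}}\Big)^p=\Psi\Big(\frac{\Psi}{\alpha_K^\mu}\Big)^{p-1}\le C_2^{p-1}\Psi,$$

and (3.3) with $t=p$ gives (3.2). □

Theorem 3.1 contains [4, Theorem 3.2], read as in Remark 2.1, with the same estimator and the same bound. It dispenses with the exponential tails, the restrictions $\delta\le\delta_0$ and $\sigma\le\sigma_0$, and the upper bound on $\varphi_{\rm noi}(\alpha_{k+1})/\varphi_{\rm noi}(\alpha_k)$. For $\delta=0$ and $\varphi_{\rm noi}(\alpha)=C_{\rm noi}\alpha^{-c}$ with $c>0$, it gives the rate $O(\sigma^{\mu/(\mu+c)})$.

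## 4. Adaptation by the balancing principle.

The index $K$ depends on the unknown sequence $(b_k)$. Lemma 2.2 also covers the computable rule of [4], which is based on Lepskiĭ's principle [10]. Assume in addition that

$$\varphi_{\rm noi}(\alpha_{k+1})\le\overline\gamma_{\rm noi}\,\varphi_{\rm noi}(\alpha_k),\qquad k\in\mathbb N, \tag{4.1}$$

for some $\overline\gamma_{\rm noi}<\infty$, and set

$$\ell:=\frac{\ln\sigma^{-2}}{c_2},\qquad\Phi(k):=\delta\frac{C_g}{\sqrt{\alpha_k}}+\ell\sigma\varphi_{\rm noi}(\alpha_k),\qquad\gamma_{\rm nl}:=8LC_gC_{\rm stop}\in(0,1].$$

Let $\delta\ge0$ and $\sigma>0$ be so small that $\ell\ge2$ and $\Phi(1)\le C_{\rm stop}\sqrt{\alpha_1}$. Define

$$K_{\max}:=\max\{k\in\mathbb N:\Phi(k)\le C_{\rm stop}\sqrt{\alpha_k}\}.$$

If $\hat a_1,\dots,\hat a_{K_{\max}}\in B$, let

$$K_*:=\min\big\{k\le K_{\max}:\|\hat a_k-\hat a_n\|\le4(1+\gamma_{\rm nl})\Phi(n)\text{ for }k<n\le K_{\max}\big\},$$

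and let $K_*:=0$ otherwise. The next result contains [4, Theorem 4.4], again read as in Remark 2.1, and does not need (3.1). The comparison of indices in its proof is the standard one; see [3, 11].

**Theorem 4.1** (adaptive stopping). *Assume (1.1)–(1.3), (2.2), (2.4), (2.5), (2.7), and (4.1). For $\delta$, $\sigma$, and $K_*$ as above,*

$$\Big(\mathbf E\big[\|\hat a_{K_*}-a^\dagger\|^2\big]\Big)^{1/2}\le C\min_{k\in\mathbb N}\Big(\|E_k^{\rm app}\|+\delta\frac{C_g}{\sqrt{\alpha_k}}+(\ln\sigma^{-1})\sigma\varphi_{\rm noi}(\alpha_k)\Big) \tag{4.2}$$

*with a constant $C$ independent of $\delta$ and $\sigma$.*

*Proof.* It suffices to bound the left-hand side by a multiple of $\Psi:=\min_{k\in\mathbb N}(b_k+\Phi(k))$. With $\Gamma:=\max\{q^{-1/2},\overline\gamma_{\rm noi}\}$ we have $\Phi(k)\le\Phi(k+1)\le\Gamma\Phi(k)$.

Let $j$ be the first index in $\{1,\dots,K_{\max}\}$ with $b_j\le\gamma_{\rm nl}\Phi(j)$, and let $j:=K_{\max}$ if there is none. We claim that

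$$b_j\le\Gamma^2\Phi(j),\qquad\Phi(j)\le\frac{\Gamma}{\gamma_{\rm nl}}\Psi. \tag{4.3}$$

The first bound needs proof only for $j=K_{\max}$, and then $b_j\le C_{\rm stop}\sqrt{\alpha_j}<q^{-1/2}\Phi(j+1)\le\Gamma^2\Phi(j)$. For the second, note that $\Phi(j)\le\Phi(k)$ if $k\ge j$, while $\Phi(j)\le\Gamma\Phi(j-1)\le\Gamma b_{j-1}/\gamma_{\rm nl}\le\Gamma b_k/\gamma_{\rm nl}$ if $1\le k<j$.

Consider the event $A:=\{Z_k\le\ell\text{ for all }k\le K_{\max}\}$. On $A$, (2.6) and Lemma 2.2 with $N=\Phi(n)$ give $\hat a_n\in B$ and $\|E_n\|\le2(b_n+\Phi(n))$ for $1\le n\le K_{\max}$. For $j<n\le K_{\max}$ it follows that

$$\|\hat a_j-\hat a_n\|\le4(b_j+\Phi(n))\le4(1+\gamma_{\rm nl})\Phi(n).$$

Therefore $K_*\le j$ on $A$, and by (4.3)

$$\|\hat a_{K_*}-a^\dagger\|\le\|\hat a_{K_*}-\hat a_j\|+\|E_j\|\le8\Phi(j)+2(b_j+\Phi(j))\le\frac{12\Gamma^3}{\gamma_{\rm nl}}\Psi.$$

Outside $A$ the error is at most $3R$. By (2.7) and $\ell\ge2$ we have $\mathbb P(A^c)\le c_1K_{\max}e^{-c_2\ell^2}\le c_1K_{\max}\sigma^4$. The product $\sigma K_{\max}$ is bounded, because $\sigma\varphi_{\rm noi}(\alpha_1)\le\Phi(K_{\max})\le C_{\rm stop}\sqrt{\alpha_0}\,q^{K_{\max}/2}$. Hence $3R\,\mathbb P(A^c)^{1/2}$ is at most a multiple of $\sigma$, and $\sigma\le\Psi/\varphi_{\rm noi}(\alpha_1)$. □

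## 5. A counterexample for pointwise noise bounds.

We now show that (2.8) at deterministic points cannot replace the hypotheses on $Z_k$. In the example, each fixed point is sensitive to at most one very unlikely component of the noise. The first Newton step, however, can lead to the point that is sensitive to the component that has occurred.

**Proposition 5.1.** *Let $m=R=1$, $\alpha_0=2$, $q=\frac12$, $\eta=0$, and $\varphi_{\rm noi}(\alpha)=2/\sqrt\alpha$. There are an operator $F:\mathcal X\to\mathcal Y$ satisfying (1.2) and a centered $\mathcal Y$-valued random variable $\xi$ with $\|\mathbf{Cov}_\xi\|\le1$ such that the following hold.*

(i) *Condition (2.8) is satisfied for all deterministic $a\in\mathcal X$.*

(ii) *For every $\rho\in(0,1]$ there are $a_0,a^\dagger$ satisfying (2.2) and (3.1), with $\mu=1$ and $\tilde\rho=\rho$, for which both (3.2) and (4.2) fail along $\delta=\sigma=2^{-n}$, $n\to\infty$.*

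*Proof.* Let $\mathcal I$ be the disjoint union of nonempty finite sets $\mathcal I_n$, $n\in\mathbb N$. For $i\in\mathcal I_n$ put

$$h_i:=2^{-n}/4,\qquad M_i:=32\cdot4^n,\qquad p_i:=2^{-n}/|\mathcal I_n|.$$

Then $\sum_ip_i=1$. We take $|\mathcal I_n|$ so large that $p_i\exp((1+M_i)^2)\le1$; in particular $p_iM_i^2\le1$. Let $\mathcal X$ have the orthonormal basis $\{e_0\}\cup\{e_i:i\in\mathcal I\}$, let $\mathcal Y:=\mathcal X\oplus\ell^2(\mathcal I)$, and let $f_i$ be the unit vectors of $\ell^2(\mathcal I)$.

The function $\chi(x):=\langle x,e_0\rangle(1-\|x\|^2)_+^2$ vanishes outside the unit ball and has a Lipschitz continuous gradient. Moreover $\|\nabla\chi\|\le5$, $\chi(0)=0$, and $\nabla\chi(0)=e_0$. Define

$$\psi_i(a):=h_i^2\,\chi\Big(\frac{a-2h_ie_i}{h_i}\Big),\qquad F(a):=\Big(a,\sum_{i\in\mathcal I}\psi_i(a)f_i\Big).$$

The balls $B_{h_i}(2h_ie_i)$ supporting the $\psi_i$ are pairwise disjoint and do not meet the line $\mathbb Re_0$. All $\nabla\psi_i$ have the Lipschitz constant of $\nabla\chi$, and any two points involve at most two of the $\psi_i$. Hence $F$ is Fréchet differentiable and satisfies (1.2).

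Let $\iota$ be a random index with $\mathbb P\{\iota=i\}=p_i$, and let $\varepsilon,\varepsilon'$ be uniform random signs, all three independent. Put

$$\xi:=(\varepsilon e_\iota,\varepsilon'M_\iota f_\iota).$$

Then $\xi$ is centered. Its covariance operator is diagonal with nonzero entries $p_i$ and $p_iM_i^2$, so it has norm at most $1$.

(i) Fix $a\in\mathcal X$ and $\alpha\in(0,2]$. There are $j\in\mathcal I$ and $v\in\mathcal X$ with $\|v\|\le1$ such that $F'[a]x=(x,\langle v,x\rangle f_j)$. The spectrum of $\alpha+F'[a]^*F'[a]$ thus lies in $[1,4]$, and

$$\frac{W}{16}\le V(a,\alpha)\le W,\qquad W:=\|F'[a]^*\xi\|^2=\|\varepsilon e_\iota+\varepsilon'M_j\mathbf 1_{\{\iota=j\}}v\|^2.$$

We have $\mathbf E[W]=1+p_jM_j^2\|v\|^2\in[1,2]$ and $\mathbf E[\exp W]\le\exp(1)+p_j\exp((1+M_j)^2)<4$. Therefore $\frac1{16}\le\mathbf E[V(a,\alpha)]\le2\le\varphi_{\rm noi}(\alpha)^2$, and Markov's inequality gives (2.8) with $c_1=4$ and $c_2=\frac1{16}$.

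(ii) Take $a_0:=\frac\rho2e_0$ and $a^\dagger:=-a_0$. Then $Tx=(x,0)$ and $T^*T=I$, so both source conditions hold. Since $\alpha_1=1$,

$$\hat a_1=a_0+\tfrac12(a^\dagger+\sigma\varepsilon e_\iota-a_0)=\tfrac12\sigma\varepsilon e_\iota.$$

Let $\delta=\sigma=2^{-n}$, and consider the event $A_n:=\{\varepsilon=1,\ \iota\in\mathcal I_n\}$, which has probability $\sigma/2$. On $A_n$ we have $\hat a_1=2h_\iota e_\iota$. Hence $F(\hat a_1)=(\hat a_1,0)$ and $F'[\hat a_1]x=(x,h_\iota\langle e_0,x\rangle f_\iota)$. Using $\alpha_2=\frac12$ and $\sigma h_\iota M_\iota=8$, we find from (1.3)

$$|\langle\hat a_2-a_0,e_0\rangle|=\frac{|8\varepsilon'-\rho-\rho h_\iota^2/2|}{3/2+h_\iota^2}\ge3>2R.$$

Thus $\hat a_2\notin B$ on $A_n$.

As $b_k=\rho\alpha_k/(1+\alpha_k)$, the minima in (3.2) and (4.2) are $O((\sigma\ln\sigma^{-1})^{2/3})$. For large $n$ we have $K_{\max}\ge2$, and also $K\ge2$ because $b_1=\rho/2$. Both rules then return $a_0$ on $A_n$. Their root mean square errors are therefore at least $\rho\sqrt{\sigma/2}$, which is not $O((\sigma\ln\sigma^{-1})^{2/3})$. □

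The example can be made ill-posed by adding a compact injective linear operator of infinite rank as a direct summand, with zero components of $a_0$, $a^\dagger$, and $\xi$. Its noise is not Gaussian, and we do not know whether (2.8) at deterministic points suffices for Gaussian noise in general.

## Appendix. Gaussian noise along the iterates.

We verify (2.7) by dominating $V(a,\alpha)$ by a random variable that does not depend on $a$. Suppose that

$$F'[a]=QS[a],\qquad\|S[a]\|\le1,\qquad a\in B, \tag{A.1}$$

where $Q:\mathcal W\to\mathcal Y$ is a nonzero Hilbert–Schmidt operator on a separable Hilbert space $\mathcal W$, and $S:B\to\mathcal L(\mathcal X,\mathcal W)$ is continuous. Then $Q^*\xi$ is a random element of $\mathcal W$, and $F'[a]^*\xi=S[a]^*Q^*\xi$ is defined simultaneously for all $a\in B$, even for white noise. Let

$$\mathcal N(\alpha):=\operatorname{tr}\big(Q^*Q(\alpha+Q^*Q)^{-1}\big)$$

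be the effective dimension of $Q$ (cf. [13]).

**Theorem A.1.** *Let $\xi$ in (1.1) be Gaussian, assume (A.1), and let $\varphi_{\rm noi}(\alpha)^2\ge m^2\mathcal N(\alpha)/\alpha$ for $\alpha\in(0,\alpha_0]$. Then (2.7) holds with $c_1=\sqrt2$ and $c_2=\frac14$.*

*Proof.* Fix $a\in B$, and put $H:=\alpha+F'[a]^*F'[a]$. For $x\in\mathcal X$,

$$\|(\alpha+Q^*Q)^{1/2}S[a]x\|^2=\alpha\|S[a]x\|^2+\|F'[a]x\|^2\le\|H^{1/2}x\|^2.$$

Hence $U:=(\alpha+Q^*Q)^{1/2}S[a]H^{-1/2}$ has norm at most $1$. Let $\zeta:=(\alpha+Q^*Q)^{-1/2}Q^*\xi$. Since $g_\alpha(\lambda)^2\le m^2/(\alpha(\alpha+\lambda))$,

$$V(a,\alpha)\le\frac{m^2}{\alpha}\|H^{-1/2}S[a]^*Q^*\xi\|^2=\frac{m^2}{\alpha}\|U^*\zeta\|^2\le\varphi_{\rm noi}(\alpha)^2\frac{\|\zeta\|^2}{\mathcal N(\alpha)}.$$

This holds for all $a\in B$ at once. For $\alpha=\alpha_k$ it gives $Z_k^2\le\|\zeta\|^2/\mathcal N(\alpha)$.

The vector $\zeta$ is centered Gaussian with $\mathbf E\|\zeta\|^2\le\mathcal N(\alpha)$. Diagonalizing its covariance shows that $\|\zeta\|^2/\mathcal N(\alpha)$ is distributed as $\sum_i\lambda_iX_i^2$, with standard normal $X_i$, $\lambda_i\ge0$, and $\sum_i\lambda_i\le1$. By convexity,

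$$\mathbf E[\exp(Z_k^2/4)]\le\mathbf E[\exp(X_1^2/4)]=\sqrt2,$$

and Markov's inequality gives (2.7). □

If the singular values of $Q$ are $O(j^{-\beta})$ with $\beta>\frac12$, then $\mathcal N(\alpha)=O(\alpha^{-1/(2\beta)})$. We may then take $\varphi_{\rm noi}(\alpha)=C_{\rm noi}\alpha^{-1/2-1/(4\beta)}$, which is the function used for white noise in [4, (2.9)] and satisfies (2.5) and (4.1). This applies, for instance, if $\mathcal Y=L^2([0,1])$ and $F'$ is bounded and continuous from $B$ into $\mathcal L(\mathcal X,H^\beta_{\rm per}([0,1]))$, with $Q$ a multiple of the Sobolev embedding.
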